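\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\allowdisplaybreaks[1]

\title{Trainability of IQP Born Machines Under Gaussian Initialization:\\ Two-Sided Gradient Bounds for Every Circuit, Kernel and Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Circuit Born Machines (QCBMs) built from Instantaneous Quantum Polynomial (IQP) circuits can be fitted classically with the Maximum Mean Discrepancy (MMD) loss, provided that its gradients are large enough to estimate. De Luca, Sharma and Shrivastava bounded the gradient variance under Gaussian initialization from below, but their bound can vanish through destructive interference. We prove a lower bound that cannot vanish, and an upper bound that matches it up to a fixed power. Both depend on the rank of the reverse light cone after each gate is kept with probability $\eps=1-e^{-8\sigma_\theta^2}$. If $\cW_k$ is the average of $2^{-\mathrm{rank}}$ and $P_k$ is the kernel weight seen by gate $k$, then for small parameter means
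\[
\tfrac14\eps^3P_k^2\,\cW_k^{4}\le\Var(\partial C/\partial\theta_k)\le 36P_k^2\,\cW_k .
\]
This holds for every gate of every IQP circuit, every translation-invariant kernel, every target and every initialization variance $\sigma_\theta^2$. We deduce the trainability threshold of two-body circuits on any graph and at any Gaussian bandwidth. Finally, we prove lower bounds on individual gradients that hold with high probability and allow large means.
\end{abstract}

\section{Introduction}
A Quantum Circuit Born Machine (QCBM) generates data by measuring a parameterized quantum state \cite{liu}. Instantaneous Quantum Polynomial (IQP) circuits are a convenient way to prepare this state. Their output is believed to be hard to sample classically \cite{bms}, while their Pauli-$Z$ expectations have efficient classical estimators \cite{nest}. The Maximum Mean Discrepancy (MMD) loss depends only on these expectations \cite{rudolph}, so a quantum device is needed only after training has finished \cite{recio}.

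The classical estimators have statistical error, so training still fails on a barren plateau \cite{mcclean}, where gradients are exponentially small. A common remedy is to start from a narrow distribution of angles \cite{zhang,mhiri,kulshrestha}. For the MMD, this remedy is harder to analyze than for a single observable. The gradient is a sum over exponentially many observables, with signs that depend on the data, and its terms may cancel.

Earlier work handles the cancellations in several ways. Shen et al.\ \cite{shen} showed that, for uniformly random angles, the second moment of a single observable is fixed by a \emph{critical rank}. Their lower bound for the full MMD gradient is an average over random targets, and it involves the squares of the individual kernel weights. Lerch et al.\ \cite{lerch} bounded the variance of the low-body loss of two-body circuits, on inverse-polynomial patches around points of large curvature and, under a condition on the target, for full-range angles on graphs of logarithmic degree. Lee and Kim \cite{lee} applied the curvature method to mixed IQP models.

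The closest work is that of De Luca, Sharma and Shrivastava \cite{deluca}. For Gaussian angles of variance $\sigma_\theta^2$, their Theorem~2 uses Stein's lemma to show that the loss $C$ satisfies
\begin{equation}\label{eq:stein}
\Var(\partial_kC)\ge\sigma_\theta^2\big(\E[\partial_l\partial_kC]\big)^2 ,
\end{equation}
and it evaluates the expectation for $l=k$. The result is a difference of two terms, and their trainability corollary assumes that these do not cancel. They can cancel exactly. On one qubit with centered angle, $C=(\pi_1-\cos2\theta)^2$ has $\E[C'']=8\pi_1e^{-2\sigma_\theta^2}-8e^{-8\sigma_\theta^2}$, which is zero for the target moment $\pi_1=e^{-6\sigma_\theta^2}$. The right side of \eqref{eq:stein} also tends to zero for every circuit as $\sigma_\theta\to\infty$.

This work removes the non-cancellation assumption and gives a condition for trainability that is both necessary and sufficient. Our contributions are the following.
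\begin{itemize}
\item We isolate a part of each partial derivative that does not involve the target, and we show that no target can cancel it (Theorem~\ref{thm:structure}).
\item We bound each gradient variance from above and below by powers of one combinatorial quantity, with absolute constants (Theorem~\ref{thm:main}). Gates of any weight and global kernels are allowed. The main step shows that every \emph{pair} of observables interferes constructively, by an amount controlled by their two light cones.
\item We evaluate this quantity for two-body circuits on any graph and at any bandwidth (Corollary~\ref{cor:graph}). For all-to-all circuits and low-body kernels, the threshold for $\sigma_\theta^2$ has order $(\log n)/n$. The rule in \cite{deluca} prescribes $O(1/n^2)$.
\item We bound individual gradients from below with high probability (Theorem~\ref{thm:prob}), which a variance bound alone cannot do.
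\end{itemize}

\section{Preliminaries and Mathematical Setup}
Bitstrings are vectors in $\mathbb F_2^n$, with sums and inner products taken modulo $2$. The unit vectors are $e_1,\dots,e_n$, and we identify a set of qubits with its indicator string. We write $\partial_k=\partial/\partial\theta_k$.

\subsection{IQP Born Machines}
Fix distinct nonzero generators $g_1,\dots,g_m\in\mathbb F_2^n$, and let $Z_a=\bigotimes_lZ^{a_l}$. The model distribution is
\[
q_\theta(x)=\Big|\langle x|H^{\otimes n}\prod_{j=1}^me^{-i\theta_jZ_{g_j}}H^{\otimes n}|0\rangle\Big|^2 .
\]
The \emph{reverse light cone} of a mask $a$ is $\Gamma(a)=\{j:g_j\cdot a=1\}$ \cite{deluca}. Its \emph{critical rank} $r_a$ is the dimension of the span of $\{g_j:j\in\Gamma(a)\}$ \cite{shen}. With $s_j(z)=(-1)^{g_j\cdot z}$ and $z$ uniform in $\mathbb F_2^n$, the model moments are \cite{nest,recio}
\begin{equation}\label{eq:moment}
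f_a(\theta):=\langle Z_a\rangle_{q_\theta}=\E_z\exp\Big(2i\sum_{j\in\Gamma(a)}\theta_js_j(z)\Big).
\end{equation}
The shift $z\mapsto z+a$ conjugates the integrand, so the exponential may be replaced by a cosine. The angles are normalized as in the theorems of \cite{deluca}.

A \emph{graph circuit} has the generators $e_l$ for all qubits $l$, and $e_l+e_{l'}$ for all edges $ll'$ of a graph. We write $d_l$ for the degree of $l$.

\subsection{MMD Training and Gaussian Initialization}
Let $\pi_a=\langle Z_a\rangle_p\in[-1,1]$ be the moments of the target $p$. For a probability distribution $P$ on masks, the loss is
\begin{equation}
C(\theta)=\sum_aP(a)\big(\pi_a-f_a(\theta)\big)^2 .
\end{equation}
The squared MMD of every normalized translation-invariant kernel has this form, with $P$ its spectral measure \cite{shen}. For the Gaussian kernel of bandwidth $\sigma$, the bits of $a$ are independent and equal $1$ with probability $p_\sigma=(1-e^{-1/(2\sigma^2)})/2$. This kernel is \emph{low-body} if $np_\sigma=O(1)$.

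The angles are independent, with $\theta_j\sim\mathcal N(\mu_j,\sigma_\theta^2)$ and $\sigma_\theta>0$. Since $C$ is a trigonometric polynomial, the limit $\sigma_\theta\to\infty$ gives uniform initialization.

\section{Main Results: Gradient Structure and Two-Sided Bounds}
We state and discuss the results here, and prove them in Appendix~\ref{app}. Fix a gate $k$ and let $P_k=\sum_{a:g_k\cdot a=1}P(a)$. We assume $P_k>0$, since otherwise $\partial_kC=0$. Let $Q$ be $P$ conditioned on $g_k\cdot a=1$. We use the abbreviations
\begin{equation}
\begin{aligned}
\lambda&:=e^{-8\sigma_\theta^2}, &\eps&:=1-\lambda, &\bs&:=\min\{\sigma_\theta,1\},\\
\cH&:=\{z:g_k\cdot z=0\},\quad &\Gamma'(a)&:=\Gamma(a)\setminus\{k\},\quad &\gamma_k&:=\E_{a\sim Q}|\Gamma(a)| .
\end{aligned}
\end{equation}
Note that $\bs^2/2\le\eps\le8\bs^2$ and $\gamma_k\ge1$.

\subsection{Gradient Structure}
For $g_k\cdot a=1$, define
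\[
w_a=\E_{z\in\cH}\exp\Big(2i\sum_{j\in\Gamma'(a)}\theta_js_j(z)\Big),\qquad
T=\E_{a\sim Q}[\pi_aw_a],\qquad F=\E_{a\sim Q}[w_a^2].
\]
None of these depends on $\theta_k$, and $F$ does not depend on the target.

\begin{theorem}[Separation of Target and Model]\label{thm:structure}
For every circuit, kernel and target,
\begin{equation}\label{eq:harm}
\partial_kC=P_k\big[4\im(e^{2i\theta_k}T)-2\im(e^{4i\theta_k}F)\big].
\end{equation}
Moreover, for all means,
\begin{equation}\label{eq:free}
\Var(\partial_kC)\ge\eps^3P_k^2\;\E\Big[\big(\re(e^{4i\mu_k}F)\big)^2\Big].
\end{equation}
\end{theorem}

The target enters \eqref{eq:harm} only at the lower of two frequencies, so it cannot cancel the higher one. A second source of cancellation remains, because $F$ averages the complex numbers $w_a^2$ over up to $2^{n-1}$ masks. The next theorem controls it.

\subsection{Variance Bounds and Trainability}
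\begin{definition}[Thinned Rank]
Let $g_k\cdot a=1$. Keep each gate of $\Gamma'(a)$ independently with probability $\eps$, and set
\[
R_a=\dim\operatorname{span}\big(\{g_k\}\cup\{g_j:j\text{ kept}\}\big)-1,\qquad
W_a=\E\,2^{-R_a},\qquad \cW_k=\E_{a\sim Q}W_a .
\]
\end{definition}

When the kept generators are independent of each other and of $g_k$, the thinned rank counts them, and their expected number is $\eps|\Gamma'(a)|$. When $\eps=1$, it equals $r_a-1$. It therefore connects the light-cone size of \cite{deluca} with the critical rank of \cite{shen}.

\begin{theorem}[Two-Sided Gradient Variance Bound]\label{thm:main}
Let the circuit, the kernel, the target and $\sigma_\theta>0$ be arbitrary, and put $\alpha=4-\tanh(4\sigma_\theta^2)\in(3,4)$. If $\max_j|\mu_j|\le1/(8\sqrt{\gamma_k})$, then
\begin{equation}\label{eq:main}
\tfrac14\,\eps^3P_k^2\,\cW_k^{\alpha}\;\le\;\Var(\partial_kC)\;\le\;\E\big[(\partial_kC)^2\big]\;\le\;36\,P_k^2\,\cW_k .
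\end{equation}
The upper bound holds for all means.
\end{theorem}

The condition on the means has the form proposed in \cite{deluca}, with an explicit constant and with the average light cone in place of the largest one. The upper bound is a Gaussian counterpart of \cite[Corollary~3.2 and Theorem~3.3]{shen}. The lower bound loses no factor depending on $n$, on $m$, or on how thinly $P$ is spread.

\begin{corollary}[Criterion for Trainability]\label{cor:crit}
Assume the condition on the means in Theorem~\ref{thm:main}. For every target,
\begin{equation}\label{eq:explicit}
\Var(\partial_kC)\ge\tfrac14\eps^3P_k^2\,\max\Big\{e^{-4\sigma_\theta^2\gamma_k},\ \E_{a\sim Q}2^{1-r_a}\Big\}^{\alpha}.
\end{equation}
For a family of models with $\sigma_\theta\ge n^{-O(1)}$, the following are equivalent:
\begin{enumerate}
\item $\Var(\partial_kC)\ge n^{-O(1)}$ for some sequence of targets;
\item $\Var(\partial_kC)\ge n^{-O(1)}$ uniformly over all targets;
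\item $P_k\cW_k\ge n^{-O(1)}$.
\end{enumerate}
\end{corollary}

The corollary has three consequences.
\begin{enumerate}
\item \textbf{Initialization Variance.} If $P_k,\sigma_\theta\ge n^{-O(1)}$, then $\sigma_\theta^2=O((\log n)/\gamma_k)$ suffices for every target. The rule $\sigma_\theta^2=O(1/\max_a|\Gamma(a)|)$ of \cite{deluca} always amounts to $O(1/m)$, because a uniformly random mask has $\E|\Gamma(a)|=m/2$.
\item \textbf{Uniform Initialization.} Letting $\sigma_\theta\to\infty$ gives
\[
\Var(\partial_kC)\ge2\Big(\sum_{a:g_k\cdot a=1}P(a)2^{-r_a}\Big)^3 .
\]
Unlike the lower bound in \cite{shen}, this holds for each fixed target, and the kernel weights are summed without being squared.
\item \textbf{Testing Without Data.} Given samples from $P$, one can estimate $P_k\cW_k$ to inverse-polynomial additive error in polynomial time by Gaussian elimination.
\end{enumerate}

For graph circuits, the exponent of $\cW_k$ can be found up to absolute constants.

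\begin{corollary}[Threshold for Graph Circuits]\label{cor:graph}
Take any graph circuit and a Gaussian kernel of any bandwidth. Let $v$ have the smallest degree among the qubits of gate $k$, and put
\[
D_k=\eps\,d_v+p_\sigma\sum_{l=1}^n\min\{1,\eps(d_l+1)\}.
\]
Then $p_\sigma\le P_k\le2p_\sigma$ and $\frac12e^{-2D_k}\le\cW_k\le2e^{-D_k/40}$. Suppose also that $\sigma_\theta,p_\sigma\ge n^{-O(1)}$ and that the means are as in Theorem~\ref{thm:main}. Then, for every sequence of targets, $\Var(\partial_kC)\ge n^{-O(1)}$ if and only if $D_k=O(\log n)$.
\end{corollary}

On the complete graph with a low-body kernel, the condition reads $\sigma_\theta^2=O((\log n)/n)$. This range includes couplings of size $n^{-1/2}$, the scale observed in trained models \cite{xu}. At constant bandwidth it reads $\sigma_\theta^2=O((\log n)/n^2)$. In particular, the growing bandwidth prescribed in \cite{deluca} is not needed to avoid a barren plateau.

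The next examples limit how far Theorem~\ref{thm:main} can be improved. All of them have $P_k=1$.

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item There is a centered model with $\cW_k=1$ and $\Var(\partial_kC)=O(\eps^3)$ as $\sigma_\theta\to0$.
\item Under uniform initialization, where $\alpha=3$, there are two families with $\cW_k\to0$, one with $\Var(\partial_kC)\ge8\cW_k$ and one with $\Var(\partial_kC)\le8\cW_k^3$.
\item The lower bound in \eqref{eq:main} fails, with any positive constant in place of $\frac14$, if means of size $\sqrt{(\ln\gamma_k)/\gamma_k}$ are allowed.
\end{enumerate}
\end{proposition}

For a favorable target and small $\sigma_\theta$, the bound \eqref{eq:stein} has order $\sigma_\theta^2$ and can exceed ours. By part~1, the order $\sigma_\theta^6$ is the best one that is valid for all targets.

\subsection{Gradient Anti-Concentration and Barren Plateaus}
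An inverse-polynomial variance could come from a small fraction of initializations. The next theorem excludes this in two settings. Taking $c=0$ bounds the gradient itself. Taking $c=\E[\partial_kC]$ gives a counterpart to the concentration inequality of \cite[Theorem~3]{deluca}, as well as variance bounds for means outside the range of Theorem~\ref{thm:main}.

\begin{theorem}[Gradient Anti-Concentration Bound]\label{thm:prob}
Let the target, $\sigma_\theta>0$, $c\in\mathbb R$ and $\delta\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] For every circuit, kernel and choice of means, and every mask $b$ with $g_k\cdot b=1$, with probability at least $1-\delta$,
\[
|\partial_kC-c|\ge\delta^8(\bs/6)^{8r_b}P(b).
\]
\item[(b)] Take a graph circuit and a Gaussian kernel with $np_\sigma\le\kappa$, and let $v$ be a qubit of gate $k$. Suppose that the two-qubit angles at $v$ have mean zero. All other means are arbitrary. Then, with probability at least $1-\delta$,
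\[
|\partial_kC-c|\ge p_\sigma\,\bs^{16}\exp\big(-A(1+\bs^2d_v)\big),
\]
where $A$ depends only on $\delta$ and $\kappa$.
\end{enumerate}
\end{theorem}

The identity, unbiased and marginal-matching centers studied in \cite{lerch} all have zero two-qubit angles. Part~(b) covers Gaussian noise around each of them, with no assumption on the data or on the curvature.

\begin{corollary}[Threshold for Typical Gradients]\label{cor:typical}
Consider graph circuits and Gaussian kernels with $\sigma_\theta,p_\sigma\ge n^{-O(1)}$, and any targets. Assume either that the kernel is low-body and the two-qubit angles are centered, or that $\sigma_\theta=\Omega(1)$.
\begin{enumerate}
\item If $D_k=O(\log n)$, then for each fixed $\delta>0$ we have $|\partial_kC|\ge n^{-O(1)}$ with probability at least $1-\delta$.
\item If $D_k/\log n\to\infty$, then $|\partial_kC|\le n^{-\omega(1)}$ with probability $1-n^{-\omega(1)}$.
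\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}
For Gaussian initialization with small means, the thinned rank decides whether a given gate of an IQP Born machine has inverse-polynomial gradient variance. The answer does not depend on the target. For graph circuits in the regimes of Corollary~\ref{cor:typical}, the same threshold governs the gradient at a typical initial point. These results concern the start of training and do not imply convergence to a good model.

Three questions remain open. We have shown that the exponent $\alpha$ is optimal only in the uniform limit. We do not have a matching characterization for large means and small $\sigma_\theta$ on general circuits. Finally, we do not know whether the criterion of Corollary~\ref{cor:crit} gives large gradients with high probability for every circuit and kernel.

\begin{thebibliography}{99}
\bibitem{liu} J.-G. Liu and L. Wang. Differentiable learning of quantum circuit Born machines. \emph{Phys. Rev. A} 98, 062324 (2018).
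\bibitem{bms} M. J. Bremner, A. Montanaro and D. J. Shepherd. Average-case complexity versus approximate simulation of commuting quantum computations. \emph{Phys. Rev. Lett.} 117, 080501 (2016).
\bibitem{nest} M. Van den Nest. Simulating quantum computers with probabilistic methods. \emph{Quantum Inf. Comput.} 11, 784 (2011).
\bibitem{rudolph} M. S. Rudolph et al. Trainability barriers and opportunities in quantum generative modeling. \emph{npj Quantum Inf.} 10, 116 (2024).
\bibitem{recio} E. Recio-Armengol, S. Ahmed and J. Bowles. Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits. arXiv:2503.02934 (2025).
\bibitem{mcclean} J. R. McClean et al. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9, 4812 (2018).
\bibitem{zhang} K. Zhang, L. Liu, M.-H. Hsieh and D. Tao. Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits. \emph{NeurIPS} (2022).
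\bibitem{mhiri} H. Mhiri et al. A unifying account of warm start guarantees for patches of quantum landscapes. arXiv:2502.07889 (2025).
\bibitem{kulshrestha} A. Kulshrestha et al. Exponentially many initializations to avoid barren plateaus. arXiv:2606.18515 (2026).
\bibitem{shen} K. Shen, S. Pielawa, V. Dunjko and H. Wang. Characterizing the trainability of instantaneous quantum polynomial circuit Born machines. arXiv:2602.11042 (2026).
\bibitem{lerch} S. Lerch, J. Bowles, R. Puig, E. Armengol, Z. Holmes and S. Thanasilp. IQP Born machines under data-dependent and agnostic initialization strategies. arXiv:2603.14576 (2026).
\bibitem{lee} Y. Lee and H. Kim. Trainability and mode separation of mixed IQP-QCBMs. arXiv:2607.27883 (2026).
\bibitem{deluca} G. De Luca, V. Sharma and A. Shrivastava. Trainability of IQP quantum circuit Born machines under Gaussian initialization. arXiv:2606.10179 (2026).
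\bibitem{xu} J. Xu, C. Li, D. Zeng and Q. Zhao. Trained IQP Born machines are classically sampleable at their training precision. arXiv:2612.25784 (2026).
\bibitem{fk} C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. \emph{Physica} 57, 536 (1972).
\bibitem{greene} C. Greene. Weight enumeration and the geometry of linear codes. \emph{Stud. Appl. Math.} 55, 119 (1976).
\bibitem{griffiths} R. B. Griffiths. Correlations in Ising ferromagnets I. \emph{J. Math. Phys.} 8, 478 (1967).
\bibitem{mahler} K. Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 341 (1962).
\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:structure} -- Separation of Target and Model}
Only masks with $g_k\cdot a=1$ contribute to $\partial_kC$. For such a mask, the shift $z\mapsto z+a$ exchanges $\cH$ with its complement and conjugates the integrand in \eqref{eq:moment}. Hence
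\[
f_a=\re(e^{2i\theta_k}w_a),\qquad f_a^2=\tfrac12|w_a|^2+\tfrac12\re(e^{4i\theta_k}w_a^2).
\]
Differentiating $f_a^2-2\pi_af_a$ and summing with the weights $P(a)$ gives \eqref{eq:harm}.

Now fix all angles except $\theta_k$. Put $x=2(\theta_k-\mu_k)$ and $G=\re(e^{4i\mu_k}F)$. The part of \eqref{eq:harm} that is odd in $x$ is $P_k(\beta\sin x-2G\sin2x)$ for some real $\beta$. It has mean zero and is uncorrelated with the even part. With $t=e^{-4\sigma_\theta^2}$ we have $\E\cos(lx)=t^{l^2/2}$, so
\[
\E\sin^2x=\frac{1-t^2}2,\qquad \E\sin^22x=\frac{1-t^8}2,\qquad \E[\sin x\sin2x]=\frac{t^{1/2}(1-t^4)}2 .
\]
Minimizing the second moment of the odd part over $\beta$ gives
\[
\Var_{\theta_k}(\partial_kC)\ge2P_k^2G^2\Big(1-t^8-\frac{t(1-t^4)^2}{1-t^2}\Big)
=2P_k^2G^2(1-t)(1-t^3)(1-t^4).
\]
Since $\eps=1-t^2$, each of $2(1-t)$, $1-t^3$ and $1-t^4$ is at least $\eps$. The law of total variance yields \eqref{eq:free}. \qed

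\subsection{Proof of Theorem \ref{thm:main} -- Two-Sided Gradient Variance Bound}
\paragraph{Step 1: the upper bound.}
For $u\in\cH$, let $|u|_a$ be the number of $j\in\Gamma'(a)$ with $g_j\cdot u=1$. Draw $u$ uniformly from $\cH$, independently of the thinning, and consider the event that $u$ is orthogonal to all kept generators. Its probability is $2^{-R_a}$ given the thinning, and $\lambda^{|u|_a}$ given $u$. Therefore
\begin{equation}\label{eq:fk}
W_a=\E_{u\in\cH}\,\lambda^{|u|_a}.
\end{equation}
This is the classical relation between weight enumerators and ranks \cite{fk,greene}.

Expand $|w_a|^2$ as an average over $z,z'\in\cH$. The factor $\E\exp(2i\theta_j(s_j(z)-s_j(z')))$ has modulus $\lambda$ if $g_j\cdot(z+z')=1$, and it equals $1$ otherwise. So $\E|w_a|^2\le W_a$ for all means. Since $|w_a|\le1$, equation \eqref{eq:harm} gives $|\partial_kC|\le6P_k\E_{a\sim Q}|w_a|$. By Jensen's inequality,
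\begin{equation}\label{eq:upper}
\E\big[(\partial_kC)^2\big]\le36P_k^2\,\E_{a\sim Q}\E|w_a|^2\le36P_k^2\cW_k .
\end{equation}

\paragraph{Step 2: removing the means.}
Independently draw $a\sim Q$, a uniform $z\in\mathbb F_2^n$ and a uniform $u\in\cH$. Define $\xi\in\{0,\pm1\}^m$ by
\[
\xi_j=\tfrac12\big(s_j(z)+s_j(z+u)\big)\,\mathbf 1(j\in\Gamma(a)).
\]
The event $\xi_k=1$ is the event $z\in\cH$. Given this event, $z$ and $z+u$ are independent and uniform in $\cH$, so the average of $e^{4i\langle\xi,\theta\rangle}$ is $e^{4i\theta_k}F$. The shift $z\mapsto z+a$ negates $\xi$. Hence $\E_\xi e^{4i\langle\xi,\theta\rangle}=\re(e^{4i\theta_k}F)$.

Let $\xi'$ be an independent copy of $\xi$, and put $\eta=\xi-\xi'$ and $X=\sum_{j\ne k}\eta_j^2$. Set $\theta_k=\mu_k$, take the squared modulus, and average over the other angles. With $G$ as in the previous proof,
\[
\E G^2=\E\big[\cos(4\langle\mu,\eta\rangle)\lambda^X\big]\ge\E\lambda^X-8\,\E\big[\langle\mu,\eta\rangle^2\lambda^X\big].
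\]
Shifting $z$ by a fixed $y$ in both copies multiplies each $\eta_j$ by $s_j(y)$. This preserves $X$ and the law of $\eta$. The generators are distinct, so $\E_y[s_j(y)s_l(y)]=0$ for $j\ne l$ and uniform $y$. Thus $\E[\eta_j\eta_l\lambda^X]=0$ for $j\ne l$. Using $\eta_k^2\le4$, we get
\[
\E\big[\langle\mu,\eta\rangle^2\lambda^X\big]\le\frac{\E[(4+X)\lambda^X]}{64\gamma_k}\le\frac{4+\E X}{64\gamma_k}\,\E\lambda^X .
\]
The last step holds because an increasing and a decreasing function of $X$ have nonpositive covariance.

For $j\ne k$ we have $g_j\notin\{0,g_k\}$, so $g_j\cdot u$ is a fair bit. Hence $\E X=2\sum_{j\ne k}\E\xi_j^2=\gamma_k-1$. As $\gamma_k+3\le4\gamma_k$, it follows that $\E G^2\ge\frac12\E\lambda^X$. Define
\[
N=\E\big[\lambda^X\mid\xi_k=\xi_k'=1\big].
\]
The events $\xi_k=\xi_k'=1$ and $\xi_k=\xi'_k=-1$ each contribute $N/4$ to $\E\lambda^X$. So \eqref{eq:free} gives
\begin{equation}\label{eq:N}
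\Var(\partial_kC)\ge\tfrac14\eps^3P_k^2N .
\end{equation}
We note for later that $N=\E|F|^2$ when all means are zero.

\paragraph{Step 3: a pair of observables.}
Write $N=\E_{a,b\sim Q}K(a,b)$, where $a$ and $b$ are the independent masks of $\xi$ and $\xi'$. Here $K(a,b)$ is the average of $\lambda^X$ over independent uniform $z_1,\dots,z_4\in\cH$, with
\[
\eta_j=\tfrac12\big(s_j(z_1)+s_j(z_2)\big)\mathbf 1(j\in\Gamma(a))-\tfrac12\big(s_j(z_3)+s_j(z_4)\big)\mathbf 1(j\in\Gamma(b)).
\]
Both masks have odd overlap with $g_k$, so $a+b\in\cH$. The substitution
\[
z_1=z+u_1,\qquad z_2=z+a+b+u_2,\qquad z_3=z+u_3,\qquad z_4=z+a+b
\]
is therefore a bijection of $\cH^4$, and $z,u_1,u_2,u_3$ are again independent and uniform.

Fix $j\ne k$ and regard $x_t=g_j\cdot u_t$ as an integer in $\{0,1\}$, so that $s_j(u_t)=1-2x_t$. We have $s_j(a+b)=-1$ exactly when $j$ lies in just one of the two light cones. Substituting gives
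\begin{equation}\label{eq:table}
\eta_j^2=\begin{cases}
(x_1+x_2-x_3)^2,& j\in\Gamma(a)\cap\Gamma(b),\\
(x_1-x_2)^2,& j\in\Gamma(a)\setminus\Gamma(b),\\
x_3,& j\in\Gamma(b)\setminus\Gamma(a),\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
In every case,
\[
\eta_j^2\le(x_1+x_2+2x_1x_2)\,\mathbf 1(j\in\Gamma(a))+x_3\,\mathbf 1(j\in\Gamma(b)).
\]
Let $M$ be the number of $j\in\Gamma'(a)$ with $g_j\cdot u_1=g_j\cdot u_2=1$. Summing over $j$ and using \eqref{eq:fk} for $u_3$, we obtain
\begin{equation}\label{eq:pair}
K(a,b)\ge W_b\;\E_{u_1,u_2\in\cH}\,\lambda^{|u_1|_a+|u_2|_a+2M}.
\end{equation}

\paragraph{Step 4: the exponent.}
Let $\nu$ be the probability measure on $\cH$ proportional to $\lambda^{|u|_a}$. For $j\in\Gamma'(a)$, put $\beta_j=\nu(g_j\cdot u=1)$. By \eqref{eq:pair} and Jensen's inequality,
\begin{equation}\label{eq:tilt}
K(a,b)\ge W_bW_a^2\,\E_{\nu\otimes\nu}\lambda^{2M}\ge W_bW_a^2\,\lambda^{2\sum_j\beta_j^2}.
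\end{equation}

We bound $\beta_j$ by the argument behind Griffiths' first inequality \cite{griffiths}. The weight of $u$ with gate $j$ omitted is
\[
\prod_{l\in\Gamma'(a)\setminus\{j\}}\Big(\frac{1+\lambda}2+\frac{1-\lambda}2s_l(u)\Big),
\]
a nonnegative combination of characters. Every character has average $0$ or $1$ on $\cH$, so the product of this weight with $s_j$ has nonnegative average. Thus its total $V_0$ over $\{u\in\cH:g_j\cdot u=0\}$ is at least its total $V_1$ over the rest of $\cH$. Consequently,
\[
\beta_j=\frac{\lambda V_1}{V_0+\lambda V_1}\le\frac{\lambda}{1+\lambda}.
\]
Jensen's inequality also gives $1/W_a=\E_\nu\lambda^{-|u|_a}\ge\lambda^{-\sum_j\beta_j}$. Since $2\lambda/(1+\lambda)=\alpha-3$, we conclude that
\[
\lambda^{2\sum_j\beta_j^2}\ge\big(\lambda^{\sum_j\beta_j}\big)^{\alpha-3}\ge W_a^{\alpha-3}.
\]
Now \eqref{eq:tilt} gives $K(a,b)\ge W_a^{\alpha-1}W_b$ for every pair of masks. Averaging over $a,b$ and using convexity gives $N\ge\cW_k^\alpha$. Together with \eqref{eq:N}, this proves the lower bound. \qed

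\subsection{Proof of Corollary \ref{cor:crit} -- Criterion for Trainability}
We have $\E_{u\in\cH}|u|_a=|\Gamma'(a)|/2$. By \eqref{eq:fk} and Jensen's inequality, $\cW_k\ge\lambda^{\gamma_k/2}=e^{-4\sigma_\theta^2\gamma_k}$. Also $R_a\le r_a-1$. These two facts give \eqref{eq:explicit}. Since $P_k,\cW_k\le1$, Theorem~\ref{thm:main} implies
\[
\tfrac14\eps^3(P_k\cW_k)^4\le\Var(\partial_kC)\le36P_k\cW_k
\]
for every target, and the equivalence follows. \qed

\subsection{Proof of Corollary \ref{cor:graph} -- Threshold for Graph Circuits}
Let $U$ be the support of $g_k$, and put $y_l=\min\{1,\eps(d_l+1)\}$. The value of $P_k$ is $p_\sigma$ or $2p_\sigma(1-p_\sigma)$. Under $Q$, exactly one bit in $U$ equals $1$, and its position is uniform. The remaining bits are independent Bernoulli($p_\sigma$) variables.

\paragraph{Lower bound.}
Let $h$ be the number of $l$ with $y_l=1$. Condition on $a_v=1$ and on $a_l=0$ for all $l\notin U$ with $y_l=1$. This event has probability at least $\frac12(1-p_\sigma)^h\ge\frac12e^{-2p_\sigma h}$. Every gate of $\Gamma(a)$ acts on a qubit of $a$, and $R_a$ is at most the number of kept gates. So the conditional mean of $R_a$ is at most $\eps d_v+p_\sigma\sum_{l:y_l<1}y_l$. Jensen's inequality gives $\cW_k\ge\frac12e^{-2D_k}$.

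\paragraph{First upper bound.}
Fix $a$, and let $l_0\in U$ satisfy $a_{l_0}=1$. Select $e_{l_0}$. For each neighbor $l$ of $l_0$, select $e_l$ if $a_l=1$, and $e_{l_0}+e_l$ otherwise. These $d_{l_0}+1$ generators are linearly independent, belong to the light cone of $a$, and include $g_k$. Hence $R_a$ dominates a binomial variable with parameters $d_{l_0}\ge d_v$ and $\eps$. This gives
\begin{equation}\label{eq:g1}
\cW_k\le(1-\eps/2)^{d_v}\le e^{-\eps d_v/2}.
\end{equation}

\paragraph{Second upper bound.}
Take a maximum cut $(L,L')$ of the graph, so that every vertex has at least half of its neighbors on the other side. Name the sides so that $\sum_{l\in L}y_l\ge\frac12\sum_ly_l$. For $l\in L\setminus U$, let $\mathcal G_l$ consist of the gate $e_l$ and the edges from $l$ to $L'$. These sets are disjoint, and $|\mathcal G_l|\ge(d_l+1)/2$.

Condition on the bits of $a$ outside $L\setminus U$. Flipping $a_l$ replaces $\mathcal G_l\cap\Gamma(a)$ by its complement in $\mathcal G_l$. So, with probability at least $p_\sigma$, this intersection has at least $(d_l+1)/4$ gates. The event that it contains a kept gate therefore has probability at least
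\[
p_\sigma(1-e^{-y_l/4})\ge p_\sigma y_l/5 .
\]
These events are conditionally independent. Choose one kept gate for each event that occurs. The gate chosen for $l$ acts on $l$, while $g_k$ and the other chosen gates do not. So $R_a$ is at least the number of events that occur, and
\begin{equation}\label{eq:g2}
\cW_k\le\prod_{l\in L\setminus U}\Big(1-\frac{p_\sigma y_l}{10}\Big)\le\exp\Big(\frac1{10}-\frac{p_\sigma}{20}\sum_ly_l\Big).
\end{equation}
The geometric mean of \eqref{eq:g1} and \eqref{eq:g2} gives $\cW_k\le2e^{-D_k/40}$. The last claim follows from Corollary~\ref{cor:crit}. \qed

\subsection{Proof of Proposition \ref{prop:sharp} -- Sharpness}
\paragraph{Part 1.}
Take one qubit, one gate, $P(1)=1$ and $\pi_1=1$. Then $C=(1-\cos2\theta)^2$ and $|C'|\le16|\theta|^3$. So $\Var(C')\le3840\sigma_\theta^6$, while $\cW_k=1$.

\paragraph{Part 2.}
For uniform angles and $P_k=1$, equation \eqref{eq:harm} gives
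\[
\Var(\partial_kC)=8\,\E|T|^2+2\,\E|F|^2 .
\]
First take the generators $e_1,\dots,e_n$. Let $P$ be concentrated on the all-ones mask, and the target on the zero string. Then $T=\prod_{j\ne k}\cos2\theta_j$, so $\E|T|^2=2^{1-n}=\cW_k$.

For the second family, let $r\ge1$ and $L=2^{3r+2}$. Use qubits $0,\dots,L$ and $r$ further qubits, and let $V$ be the space of strings supported on the latter. The generators are $e_l+y$ for $0\le l\le L$ and $y\in V$, with $g_k=e_0$. Let $P$ be uniform on the masks $e_0+e_l$ with $1\le l\le L$. Each has critical rank $r+2$, so $\cW_k=2^{-r-1}$. Take the uniform target, so that $T=0$.

For uniform angles, $K(a,b)$ is the probability that $X=0$. Let $a=e_0+e_h$ and $b=e_0+e_l$ with $h\ne l$. By \eqref{eq:table}, $X=0$ forces $u_3$ to be orthogonal to $e_l$ and $V$. It then forces $u_1,u_2$ to be orthogonal to $V$, and $u_1+u_2$ to be orthogonal to $e_h$. Thus $K(a,b)\le2^{-3r-2}$. Since $a=b$ has probability $1/L$,
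\[
\Var(\partial_kC)=2N\le2\big(1/L+2^{-3r-2}\big)=8\cW_k^3 .
\]

\paragraph{Part 3.}
Take the generators $g_k=e_1$ and $e_1+e_l$ for $2\le l\le n$. Let $P(e_1)=1$ and $\sigma_\theta^2=1/n$. Then $\gamma_k=n$ and $\cW_k\ge e^{-4}$, so the left side of \eqref{eq:main} is $\Omega(n^{-3})$. Let all means equal $\mu=\sqrt{(\ln n)/n}$. Since $w_{e_1}=\prod_{j\ne k}\cos2\theta_j$, for large $n$ we have
\[
\E|w_{e_1}|^2=\Big(\frac{1+\lambda\cos4\mu}2\Big)^{n-1}\le(\cos2\mu)^{2(n-1)}\le e^{-4\mu^2(n-1)}=O(n^{-4}).
\]
By \eqref{eq:upper}, the variance is $O(n^{-4})$. \qed

\subsection{Proof of Theorem \ref{thm:prob} -- Gradient Anti-Concentration Bound}
We factor polynomials one variable at a time, as in the classical estimates for the Mahler measure \cite{mahler}. Call a finite measure on $\mathbb R$ \emph{$\Lambda$-flat} if its reduction modulo $\pi$ is at most $\Lambda$ times the uniform probability measure.

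\begin{lemma}\label{lem:neg}
If $h(\theta)=\sum_{|l|\le2}h_le^{2il\theta}$ is not identically zero and $\nu$ is $\Lambda$-flat, then
\[
\int|h|^{-1/8}\,d\nu\le2\Lambda\,\|h\|_\infty^{-1/8}.
\]
\end{lemma}
\begin{proof}
Write $|h(\theta)|=c_0\prod_{t=1}^d|e^{2i(\theta-\vartheta_t)}-\rho_t|$, with $d\le4$ and $\rho_t\ge0$. Then $\|h\|_\infty\le c_0\prod_t(1+\rho_t)$. Also,
\[
|e^{2iy}-\rho|^2=(1-\rho)^2+4\rho\sin^2y\ge(1+\rho)^2\sin^2y .
\]
Adding arbitrary $\vartheta_t$ if $d<4$, we get $|h(\theta)|\ge\|h\|_\infty\prod_{t=1}^4|\sin(\theta-\vartheta_t)|$. By the inequality of arithmetic and geometric means,
\[
|h(\theta)|^{-1/8}\le\|h\|_\infty^{-1/8}\cdot\frac14\sum_{t=1}^4|\sin(\theta-\vartheta_t)|^{-1/2}.
\]
The uniform average of $|\sin|^{-1/2}$ is at most $2$, because $\sin y\ge2y/\pi$ on $[0,\pi/2]$.
\end{proof}

A unimodal function $\varphi\ge0$ satisfies $\pi\sum_{l\in\mathbb Z}\varphi(x+l\pi)\le\int\varphi+\pi\sup\varphi$. Indeed, apart from a largest term, each term is at most the average of $\varphi$ over the adjacent interval in the direction of that largest term. Hence every Gaussian of variance $\sigma_\theta^2$ is $\Lambda$-flat with
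\begin{equation}\label{eq:flat}
2\Lambda=2+\sqrt{2\pi}/\sigma_\theta\le5/\bs .
\end{equation}
Now let $\varphi$ be the centered Gaussian density and $0<\tau\le1$. Treating the two tails separately shows that its restriction to $\{|\theta|>\tau\}$ is $\Lambda_\tau$-flat, where
\begin{equation}\label{eq:tail}
\Lambda_\tau=\Prob(|\theta|>\tau)+2\pi\varphi(\tau)\le4\bs^2/\tau^3 .
\end{equation}
For $\sigma_\theta\le1$ this follows from Chebyshev's inequality and $x^3e^{-x^2/2}\le1.16$. For $\sigma_\theta>1$ it follows from $1+\sqrt{2\pi}<4$.

Let $S\ni k$ be a set of gates with linearly independent generators. Put $\cH_S=\{z:g_j\cdot z=0\text{ for all }j\in S\}$ and
\[
w_{a,S}=\E_{z\in\cH_S}\exp\Big(2i\sum_{j\in\Gamma(a)\setminus S}\theta_js_j(z)\Big),\qquad
F_S=\sum_{a:\,S\subseteq\Gamma(a)}P(a)\,w_{a,S}^2 .
\]

\begin{lemma}\label{lem:pin}
For any fixed values of the angles outside $S$, with probability at least $1-\delta$ over the angles in $S$,
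\[
|\partial_kC-c|\ge\delta^8(\bs/6)^{8|S|}\,|F_S| .
\]
\end{lemma}
\begin{proof}
We may assume $F_S\ne0$. By \eqref{eq:moment}, $f_a$ has degree at most one in each $e^{\pm2i\theta_j}$. Its coefficient of $\exp(2i\sum_{j\in S}\theta_j)$ is $2^{-|S|}w_{a,S}$ if $S\subseteq\Gamma(a)$, and zero otherwise. So the coefficient of $\exp(4i\sum_{j\in S}\theta_j)$ in $\partial_kC-c$ is $i\,4^{1-|S|}F_S$.

Integrate over the angles in $S$ one at a time. At each step, apply Lemma~\ref{lem:neg} with \eqref{eq:flat}, and pass to the top coefficient using $\|h\|_\infty\ge|h_2|$. This gives
\[
\E|\partial_kC-c|^{-1/8}\le(5/\bs)^{|S|}\big(4^{1-|S|}|F_S|\big)^{-1/8}\le(6/\bs)^{|S|}|F_S|^{-1/8},
\]
since $5\cdot4^{1/8}<6$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Part (a).}
Choose $S\subseteq\Gamma(b)$ containing $k$ and indexing a basis of the span of $\{g_j:j\in\Gamma(b)\}$. Then $|S|=r_b$, and $s_j=1$ on $\cH_S$ for all $j\in\Gamma(b)$.

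Suppose $S\subseteq\Gamma(a)$. Then $a+b\in\cH_S$, and therefore $\Gamma(b)\subseteq\Gamma(a)$. It follows that
\[
w_{a,S}=\exp\Big(2i\sum_{j\in\Gamma(b)\setminus S}\theta_j\Big)\cdot
\E_{z\in\cH_S}\exp\Big(2i\sum_{j\in\Gamma(a)\setminus\Gamma(b)}\theta_js_j(z)\Big).
\]
The first factor does not depend on $a$. The second is real, because $z\mapsto z+a+b$ preserves $\cH_S$ and conjugates the integrand. It equals $1$ for $a=b$. So all nonzero terms of $F_S$ have the same phase, and $|F_S|\ge P(b)$ at every point. Lemma~\ref{lem:pin} gives the claim.

\paragraph{Part (b): expansion at $v$.}
Let $S$ consist of gate $k$ and the gate $e_v$, so that $|S|\le2$. Let $I$ be the set of qubits outside the support of $g_k$. Then $\cH_S$ consists of the strings supported on $I$. The masks with $S\subseteq\Gamma(a)$ are $a=e_v+B$ with $B\subseteq I$. Let $J$ be the set of neighbors of $v$ in $I$, and for $l\in J$ let $\phi_l$ be twice the angle of the edge $vl$.

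The gates of $\Gamma(a)\setminus S$ that act on $v$ are the edges $vl$ with $l\in J\setminus B$. Hence
\[
w_{a,S}=\E_{z\in\cH_S}\Big[\chi_B(z)\prod_{l\in J\setminus B}\big(\cos\phi_l+i(-1)^{z_l}\sin\phi_l\big)\Big],
\]
where $\chi_B$ is the phase contributed by the gates of $\Gamma(a)$ that do not act on $v$. These gates have odd overlap with $B$, so $\chi_B(z+B)=\overline{\chi_B(z)}$ and $\chi_\emptyset=1$.

For $Y\subseteq I$, put $c_{B,Y}=\E_{z\in\cH_S}[(-1)^{Y\cdot z}\chi_B(z)]$. These coefficients do not depend on the $\phi_l$. The coefficient $c_{B,\emptyset}$ is real, and $\sum_Y|c_{B,Y}|^2=1$ by Parseval's identity. When all $|\phi_l|\le\pi/4$, expanding the product gives
\[
F_S=P(e_v)\,\Pi\sum_{B\subseteq I}\omega_B\,(c_{B,\emptyset}+\rho_B)^2 ,
\]
where
\begin{gather*}
\Pi=\prod_{l\in J}\cos^2\phi_l,\qquad
\rho_B=\sum_{\emptyset\ne Y\subseteq J\setminus B}i^{|Y|}c_{B,Y}\prod_{l\in Y}\tan\phi_l,\\
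0\le\omega_B=\Big(\frac{p_\sigma}{1-p_\sigma}\Big)^{|B|}\prod_{l\in J\cap B}\cos^{-2}\phi_l\le(4p_\sigma)^{|B|}.
\end{gather*}
The term $B=\emptyset$ equals $1$. For real $x$ we have $\re\big((x+\rho)^2\big)\ge-|\rho|^2$. Therefore
\begin{equation}\label{eq:star}
|F_S|\ge P(e_v)\,\Pi\,\Big(1-\sum_B(4p_\sigma)^{|B|}|\rho_B|^2\Big).
\end{equation}

\paragraph{Part (b): small angles.}
Set $\tau=(\delta e^{-4\kappa}/72)^{1/2}<\pi/8$. Obtain $\theta^\circ$ from $\theta$ by replacing the angle of each edge $vl$, $l\in J$, with zero whenever its modulus exceeds $\tau$. At $\theta^\circ$, the $\phi_l$ are independent and symmetric, and they are independent of the other angles. Since $|\tan2y|\le3|y|$ for $|y|\le\pi/8$, they satisfy
\[
\E\tan^2\phi_l\le9\min\{\tau^2,\bs^2\}\le1 .
\]
By symmetry, the terms of $\rho_B$ are orthogonal, so $\E|\rho_B|^2\le9\tau^2$. The sum in \eqref{eq:star} thus has mean at most $9\tau^2e^{4\kappa}=\delta/8$. Also, $\ln\cos^{-2}\phi\le\tan^2\phi$ gives $\E\ln(1/\Pi)\le9\bs^2d_v$. Finally, $P(e_v)\ge p_\sigma e^{-2\kappa}$. Two applications of Markov's inequality show that, with probability at least $1-\delta/2$,
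\begin{equation}\label{eq:small}
|F_S(\theta^\circ)|\ge\tfrac12p_\sigma\exp\big(-2\kappa-36\bs^2d_v/\delta\big).
\end{equation}

\paragraph{Part (b): restoring the large angles.}
Since $F_S$ is a trigonometric polynomial with $F_S(0)>0$, it is almost surely nonzero. Split the probability space according to the set $L\subseteq J$ of replaced angles. For each $L$, fix the other angles and integrate over those in $L$ one at a time. At each step, use Lemma~\ref{lem:neg} with \eqref{eq:tail} and $\|h\|_\infty\ge|h(0)|$. This gives
\[
\E\bigg|\frac{F_S(\theta^\circ)}{F_S(\theta)}\bigg|^{1/8}\le\sum_{L\subseteq J}(2\Lambda_\tau)^{|L|}\le\exp(8\bs^2d_v/\tau^3).
\]
Hence, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:large}
|F_S(\theta)|\ge(\delta/4)^8\exp(-64\bs^2d_v/\tau^3)\,|F_S(\theta^\circ)| .
\end{equation}
Combine \eqref{eq:small}, \eqref{eq:large} and Lemma~\ref{lem:pin} with $\delta/4$ in place of $\delta$. With probability at least $1-\delta$,
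\[
|\partial_kC-c|\ge\frac{p_\sigma}2\Big(\frac{\delta\bs}{24}\Big)^{16}
\exp\Big(-2\kappa-\Big(\frac{36}\delta+\frac{64}{\tau^3}\Big)\bs^2d_v\Big).
\]
Since $\tau$ depends only on $\delta$ and $\kappa$, this proves part~(b). \qed

\subsection{Proof of Corollary \ref{cor:typical} -- Threshold for Typical Gradients}
Let $v$ be as in Corollary~\ref{cor:graph}, and suppose $D_k=O(\log n)$. In the low-body case with centered two-qubit angles, apply Theorem~\ref{thm:prob}(b) and use $\bs^2d_v\le2D_k$. If $\sigma_\theta=\Omega(1)$, then $D_k\ge\eps(d_v+np_\sigma)$ gives $d_v+np_\sigma=O(\log n)$. Apply Theorem~\ref{thm:prob}(a) with $b=e_v$, for which $r_b=d_v+1$ and $P(b)\ge p_\sigma e^{-2np_\sigma}$.

For the second claim, \eqref{eq:upper} and Corollary~\ref{cor:graph} give $\E[(\partial_kC)^2]\le72e^{-D_k/40}$ for all means. By Markov's inequality, $|\partial_kC|>e^{-D_k/160}$ has probability at most $72e^{-D_k/80}$. \qed

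\end{document}
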